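# The Exact Price of a Pseudo-Reward Budget in Perturbed-History Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed-history exploration (PHE) acts greedily on averages of real rewards and i.i.d. pseudo-rewards. We determine how small its regret can be when the number and law of the pseudo-rewards are arbitrary functions of the pull count. For every budget of $A$ pseudo-rewards per reward and every two-armed Bernoulli bandit, we find the smallest possible coefficient of $\log n$ in the regret. With $O(t)$ pseudo-rewards in round $t$, no design is within a constant factor of the Lai–Robbins bound on all instances. With any superlinear number, a single design with pseudo-rewards in $[0,1]$ attains that bound in every Bernoulli bandit. The designs adapt to the reward variance without looking at the rewards, by letting the perturbation scale oscillate.

## 1 Introduction

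Kveton, Szepesvári, Ghavamzadeh and Boutilier [2019a] showed that a bandit agent can explore without confidence sets or posteriors. Their algorithm, PHE, mixes the $s$ rewards of an arm with $as$ fair coin flips and pulls the arm with the best average. They proved logarithmic regret for $a>2$, argued informally that $a>1$ is enough, and left other pseudo-reward laws, including unbounded ones, for future work.

The appeal of PHE is that its pseudo-rewards are generated without looking at the rewards. This also looks like its weakness. The optimal regret in a Bernoulli bandit depends on the location of the means, and not only on their gaps [Lai and Robbins, 1985]. Thompson sampling attains it because the spread of its posterior follows the data. It is natural to expect that reward-independent noise must pay for the worst-case variance.

We show that this expectation is right when the perturbation scale is fixed and wrong when it may oscillate. An arm must pass through every pull count in order, and it waits longest at the counts where it is least likely to be pulled. So if different counts use different perturbations, each suboptimal arm is held at the one that suits its own mean.

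We make three contributions. First, we prove a lower bound for every choice of pseudo-rewards with a finite budget. Second, we match it exactly, for each budget and each two-armed Bernoulli bandit, by designs that keep the finite-time guarantees of PHE with $K$ arms. Third, we show that any unbounded budget removes the loss entirely, even with two-point pseudo-rewards in $[0,1]$. We also show that the original algorithm can have linear regret for every $a<2$.

## 2 Setting

Let $d(x,y)$ be the Kullback–Leibler divergence between $\mathrm{Ber}(x)$ and $\mathrm{Ber}(y)$, and let $d_+(x,y)=d(x,y)$ for $x<y$ and $0$ otherwise. Then
$$d_+(x,y)=\sup_{\lambda\ge0}\big[-\lambda x-\log(1-y+ye^{-\lambda})\big],\tag{1}$$
so $d_+$ is convex and lower semicontinuous on $[0,1]^2$. Pinsker's inequality is $d(x,y)\ge2(y-x)^2$.

There are $K$ arms with i.i.d. rewards in $[0,1]$, means $\mu_1>\max_{i>1}\mu_i$, and gaps $\Delta_i=\mu_1-\mu_i$. The reward sequences are drawn in advance, and $X_{i,s}$ is the average of the first $s$ rewards of arm $i$. The Chernoff–Hoeffding bound gives $\mathbb P(d_+(X_{i,s},\mu_i)>z)\le e^{-sz}$ for $z\ge0$. Arm $i$ is pulled $T_{i,n}$ times in $n$ rounds, and the regret is $R(n)=\sum_{i>1}\Delta_i\,\mathbb E[T_{i,n}]$.

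A policy is *consistent* if $R(n)=o(n^\eta)$ for all $\eta>0$ in every two-armed Bernoulli bandit. By Theorem 2 of Lai and Robbins [1985], a consistent policy in such a bandit with $0<\mu_2<\mu_1<1$ satisfies
$$\mathbb P\Big(T_{2,n}\ge\frac{(1-\zeta)\log n}{d(\mu_2,\mu_1)}\Big)\to1\quad\text{for all }\zeta>0.\tag{2}$$
We call $\sum_{i>1}\Delta_i/d(\mu_i,\mu_1)$ the *Lai–Robbins constant*.

## 3 Scheduled Perturbed-History Exploration

A *schedule* is a fixed sequence $(m_s,\nu_s)_{s\ge1}$ of nonnegative integers and laws on $\mathbb R$. In round $t$, an arm $i$ with $s\ge1$ pulls gets the estimate
$$\hat\mu_{i,t}=\frac{sX_{i,s}+U_{i,s,t}}{s+m_s},$$
where $U_{i,s,t}$ is a sum of $m_s$ i.i.d. pseudo-rewards from $\nu_s$. These sums are independent of each other and of the rewards. An unpulled arm gets $+\infty$. The agent pulls the arm with the largest estimate and breaks ties by a fixed order. The original algorithm has $m_s=\lceil as\rceil$ and $\nu_s=\mathrm{Ber}(1/2)$.

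The *budget* of a schedule is $A=\limsup_s m_s/s$. When it is finite, the *oscillation* is
$$\rho=\frac{\limsup_s(1+m_s/s)}{\liminf_s(1+m_s/s)}\le1+A.$$

Our design is built from planes below $d_+$. For $k,r>0$, let
$$\ell_{k,r}(x,y)=k\big(y-rx-b(k,r)\big),\qquad b(k,r)=\sup_{x,y\in[0,1]}\big[y-rx-d_+(x,y)/k\big].$$
This is the highest plane with gradient $(-kr,k)$ that lies below $d_+$. It depends continuously on $(k,r)$, because $kb(k,r)$ is Lipschitz in $(k,kr)$.

Throughout, $J=[r_-,r_+]$ is an interval with $0<r_-\le1\le r_+<\infty$. Fix a sequence $(k_j,r_j)_{j\ge1}$ that is dense in $(0,\infty)\times J$. Write $\ell_j=\ell_{k_j,r_j}$, $b_j=b(k_j,r_j)$ and $r_0=1$. Let $j(s)$ be the exponent of $2$ in $s$. Each value $j$ recurs with period $2^{j+1}$.

> **Algorithm 1** The tangent schedule for $J$, at count $s$
>
> 1. Set $j=j(s)$ and choose $m_s$ so that $s+m_s=\lfloor sr_+/r_j\rfloor+1$.
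> 2. Set $e_s=r_j-r_+s/(s+m_s)$.
> 3. If $j=0$, let $Z\sim\mathcal N(0,1/(sm_s))$. Otherwise let $Z=b_j/m_s+\Gamma/(k_js)$, where $\Gamma$ is gamma distributed with shape $1/m_s$ and scale $1$.
> 4. Let $\nu_s$ be the law of $(s+m_s)(Z+e_s/m_s)/r_+$.

Here $m_s\ge1$, the rounding error satisfies $0\le e_s\le r_j/s$, and the budget is at most $r_+/r_--1$. Summing the pseudo-rewards gives
$$r_+\hat\mu_{i,t}=r_jX_{i,s}+\xi_s+e_s(1-X_{i,s}).\tag{3}$$
For odd $s$, $\xi_s\sim\mathcal N(0,1/s)$. For even $s$, $\xi_s-b_j$ is exponential with rate $k_js$. So one random draw per arm and round is enough. For even $s$ and all real $x,y$,
$$\mathbb P(r_jx+\xi_s\ge y)=\exp\big[-s\max\{\ell_j(x,y),0\}\big].\tag{4}$$

Informally, (4) does two jobs. Every plane lies below $d_+$, so an underestimate of the best arm is offset with about the probability that it occurred, or more. For a suboptimal arm $i$, some plane is nearly as high at $(\mu_i,\mu_1)$ as $J$ allows. The arm meets this plane periodically, and is held there once $s\,\ell_j(\mu_i,\mu_1)$ exceeds $\log n$.

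## 4 Analysis

Our bounds are stated with the divergence
$$D_J(x,y)=\inf\big\{d_+(x',y'):\ x',y'\in[0,1],\ \ y'-y\ge r(x'-x)\text{ for all }r\in J\big\}.$$
It increases with $J$. For $0<x<y<1$, Lemma 2 in Appendix B shows that $D_J(x,y)=\max_{k>0,\,r\in J}\ell_{k,r}(x,y)$, and that $D_J(x,y)=d(x,y)$ if and only if $J$ contains
$$r^*(x,y)=\frac{y(1-y)}{y-x}\log\frac{y(1-x)}{x(1-y)}.$$

**Theorem 1.** *For any consistent schedule with a finite budget and oscillation $\rho$, and any two-armed Bernoulli bandit with $0<\mu_2<\mu_1<1$,*
$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge\frac{\Delta_2}{D_{[1/\rho,\rho]}(\mu_2,\mu_1)}.$$

The proof is in Section 4.2.

The upper bounds use a variant of the regret decomposition of Agrawal and Goyal [2013] and Kveton et al. [2019b, Theorem 1]. In this variant, a suboptimal arm needs to be controlled on only one residue class of counts. Let $Q_{i,s}(\tau)$ be the probability, given $X_{i,s}$, that the estimate of arm $i$ at count $s$ is at least $\tau$.

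**Lemma 1.** *Fix any schedule, an arm $i>1$, a real $\tau$, and integers $j\ge0$ and $s_0\ge1$. Let $S=\{s_0\le s\le n:j(s)=j\}$. Then $\mathbb E[T_{i,n}]\le s_0+2^{j+1}(1+F+G)$, where*
$$F=\sum_{s=1}^n\mathbb E\min\{1/Q_{1,s}(\tau)-1,\,n\},\qquad G=\sum_{s\in S}\mathbb E\min\{nQ_{i,s}(\tau),\,1\}.$$

*Proof.* Let $N$ be the number of pulls of arm $i$ made when its count is in $S$. By periodicity, $T_{i,n}\le s_0+2^{j+1}(N+1)$. Condition on all reward sequences.

At most one pull is made at each count $s$, and it has $\hat\mu_{i,t}\ge\tau$ with probability at most $nQ_{i,s}(\tau)$. Such pulls contribute at most $G$ to $\mathbb E[N]$.

At any other pull of arm $i$, all estimates are below $\tau$. For $s\ge1$, list the rounds in which arm $1$ has count $s$ and all other estimates are below $\tau$. In each of them, the estimate of arm $1$ reaches $\tau$ with conditional probability $Q_{1,s}(\tau)$. When it does, arm $1$ is pulled and the list ends. The expected number of failures is at most $\min\{1/Q_{1,s}(\tau)-1,n\}$. So these pulls contribute at most $F$. ∎

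**Theorem 2.** *Run the tangent schedule for $J$ in any $K$-armed bandit with $[0,1]$ rewards. For $n\ge2$ and $C_n=68\log(n+1)+455$,*
$$R(n)\le\sum_{i>1}\frac{C_n}{\Delta_i},\qquad R(n)\le2\sqrt{KnC_n}.$$
*If all means are in $(0,1)$, then also*
$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\sum_{i>1}\frac{\Delta_i}{D_J(\mu_i,\mu_1)}.$$

*Proof.* Section 4.3 bounds $F$. Section 4.4 bounds $G$, and derives the asymptotic claim and $\mathbb E[T_{i,n}]\le C_n/\Delta_i^2$. The latter gives the first bound. It also gives $R(n)\le\varepsilon n+KC_n/\varepsilon$ for all $\varepsilon>0$, and we minimize over $\varepsilon$. ∎

These upper and lower bounds match.

**Theorem 3.** *Fix $0\le A<\infty$ and a two-armed Bernoulli bandit with $0<\mu_2<\mu_1<1$. Over all consistent schedules with budget at most $A$,*
$$\min\ \liminf_{n\to\infty}\frac{R(n)}{\log n}=\frac{\Delta_2}{D_{[1/(1+A),\,1+A]}(\mu_2,\mu_1)}.$$
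*The minimum is attained, as a limit, by one of two schedules that depend only on $A$.*

*Proof.* The lower bound follows from Theorem 1 and $\rho\le1+A$. By Lemma 2, the divergence above is the larger of those for $J=[1/(1+A),1]$ and $J=[1,1+A]$. Both tangent schedules have budget at most $A$. By Theorem 2, both are consistent and one matches the lower bound. ∎

An unbounded budget removes the loss, however slowly it grows.

**Theorem 4.** *Let $\omega(s)\ge1$ tend to infinity. There is a schedule with $m_s\le s\,\omega(s)$, and with each $\nu_s$ supported on at most two points of $[0,1]$, such that in every $K$-armed bandit with $[0,1]$ rewards,*
$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\sum_{i>1}\frac{\Delta_i}{d(\mu_i,\mu_1)}.$$

Sums of bounded pseudo-rewards cannot have the exponential tails in (4), so this needs a different construction. It is given in Appendix A.

### 4.1 Discussion

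**A fixed scale pays for the worst-case variance.** If $m_s/s$ converges, then $\rho=1$. Taking $(x',y')=(\frac{1-\Delta_2}2,\frac{1+\Delta_2}2)$ in the definition of $D_J$ gives
$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge\Big(\log\frac{1+\Delta_2}{1-\Delta_2}\Big)^{-1},$$
whatever the pseudo-reward laws and wherever the means lie. For means $0.02$ and $0.01$, this is about $50$, while the Lai–Robbins constant is about $3.2$. Since $1<r^*(0.01,0.02)<1.4$, an oscillating schedule with budget $0.4$ attains the latter.

**No linear budget is within a constant factor of optimal.** For $\mu_2=1/2$, take $(x',y')=(0,\mu_1-1/(2\rho))$. Then $D_{[1/\rho,\rho]}(1/2,\mu_1)\le\log(2+2A)$, whereas $d(1/2,\mu_1)\to\infty$ as $\mu_1\to1$. So $\omega$ in Theorem 4 cannot be bounded.

**Means in $[\delta,1-\delta]$ cost a budget of about $1/\delta$.** Let $0<\delta<1/2$, $M=(1-\delta)/\delta$ and $L(z)=\log z/(z-1)$. The function $L$ decreases, $L(1)=1$, $L(1/M)=ML(M)$, and
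$$r^*(x,y)=(1-y)\,L\Big(\frac xy\Big)+y\,L\Big(\frac{1-x}{1-y}\Big).$$
So $J=[L(M),ML(M)]$ contains $r^*(x,y)$ for all $\delta\le x<y\le1-\delta$. One schedule with budget at most $1/\delta-2$ therefore attains the Lai–Robbins constant in all $K$-armed Bernoulli bandits with means in this range. Conversely, optimality at the means $1-\delta$ and $1/2$ requires
$$1+A\ge\frac1{r^*(1/2,1-\delta)}=\frac{1/2-\delta}{\delta(1-\delta)\log M}.$$
The experiments of Kveton et al. [2019a] have $\delta=1/4$. On that range, budget $2$ is enough for asymptotic optimality.

**The original threshold cannot be lowered.** The informal argument for $a>1$ uses a normal approximation, which ignores that coin flips are bounded.

**Proposition 1.** *For $0<a<2$, the original PHE has linear regret in some two-armed bandit with $[0,1]$ rewards.*

*Proof.* Take $a/2<\mu_2<\mu_1<1$, with arm $1$ Bernoulli and arm $2$ deterministic. Choose $\tau$ with $a<(1+a)\tau<\mu_2+a/2$, and $s_0$ with $m_{s_0}/(s_0+m_{s_0})<\tau$.

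Consider the estimates of arm $2$ formed from $U_{2,s,t}$ for $1\le s<t\le s+s_0+1$. They are independent, and each exceeds $\tau$ with positive probability. Their failure probabilities are summable by Hoeffding's inequality. So with positive probability they all exceed $\tau$ and the first $s_0$ rewards of arm $1$ are zero. On this event, arm $1$ is never pulled more than $s_0$ times. ∎

### 4.2 Lower Bound in Theorem 1

We couple the bandit with a statistically harder one in which the algorithm explores no more.

Fix $(x',y')\in(0,1)^2$ with
$$y'-\mu_1>r(x'-\mu_2)\quad\text{for all }r\in[1/\rho,\rho].\tag{5}$$
The case $r=1$ shows that $y'>x'$. It suffices to prove $\liminf\mathbb E[T_{2,n}]/\log n\ge1/d(x',y')$. Indeed, any point feasible for $D_{[1/\rho,\rho]}(\mu_2,\mu_1)$ becomes interior and satisfies (5) when moved slightly toward $(\mu_2,(1+\mu_1)/2)$. By convexity, this raises $d_+$ arbitrarily little.

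Let $\alpha_s=s/(s+m_s)$. For large $s_1,s_2$, the ratio $\alpha_{s_2}/\alpha_{s_1}$ lies in any given neighborhood of $[1/\rho,\rho]$. So there are $\varepsilon>0$ and $s_0$ such that
$$\alpha_{s_1}(y'-\mu_1-2\varepsilon)\ge\alpha_{s_2}(x'-\mu_2+2\varepsilon)\quad\text{for all }s_1,s_2\ge s_0.\tag{6}$$

Run the algorithm also in the Bernoulli bandit where arms $1$ and $2$ have means $y'$ and $x'$, and mark that run with primes. The two runs have independent rewards and share the array $(U_{i,s,t})$.

Fix $\zeta\in(0,1)$. Let $E$ be the event that, in the original run, $|X_{i,s}-\mu_i|\le\varepsilon$ for both arms and all $s\ge s_0$, and both arms have at least $s_0$ pulls after $N$ rounds. Both counts diverge in probability, by consistency and (2). By the strong law, we can enlarge $s_0$ and then choose $N$ so that $\mathbb P(E)\ge1-\zeta$.

Let $E'$ be the event that the first $N$ primed rewards of arm $1$ are ones, the first $N$ primed rewards of arm $2$ are zeros, and
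$$X'_{1,s}\ge y'-\varepsilon,\qquad X'_{2,s}\le x'+\varepsilon\qquad\text{for all }s.$$
A random walk with positive drift stays nonnegative with positive probability, so $\mathbb P(E')>0$. The event $E'$ is independent of the original run.

We claim that $T'_{2,t}\le T_{2,t}$ for all $t$ on $E\cap E'$. The runs agree in the first two rounds, and we proceed by induction. If the inequality is strict after round $t-1$, it holds after round $t$. Otherwise the runs enter round $t$ with the same counts $s_1,s_2$ and use the same pseudo-rewards. Then
$$(\hat\mu'_{1,t}-\hat\mu'_{2,t})-(\hat\mu_{1,t}-\hat\mu_{2,t})=\alpha_{s_1}(X'_{1,s_1}-X_{1,s_1})-\alpha_{s_2}(X'_{2,s_2}-X_{2,s_2}).$$
For $t\le N$, this is nonnegative because $X'_{1,s_1}=1$ and $X'_{2,s_2}=0$. For $t>N$, it is nonnegative by (6). So if the original run pulls arm $1$, the primed run does too. This proves the claim.

Let $u_n=(1-\zeta)\log n/d(x',y')$. By independence, the claim, and (2) in the primed bandit,
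$$\mathbb P(E')\,\mathbb P(E,\ T_{2,n}<u_n)\le\mathbb P(T'_{2,n}<u_n)\to0.$$
Since $\mathbb P(E')$ does not depend on $n$, we get $\mathbb E[T_{2,n}]\ge(1-\zeta-o(1))u_n$. Letting $\zeta\to0$ finishes the proof. ∎

### 4.3 Upper Bound on $F$ in Lemma 1

Consider the tangent schedule. Fix $y\in(0,\mu_1)$, and let $\varepsilon=\mu_1-y$ and $\tau=y/r_+$. We write $Q_{i,s}$ for $Q_{i,s}(\tau)$. The last term of (3) is nonnegative, so we may drop it when bounding $Q_{1,s}$ from below.

For even $s$, (4) and $\ell_j\le d_+$ give $1/Q_{1,s}\le\exp[s\,d_+(X_{1,s},y)]$. By Lemma 3 in Appendix B,
$$\mathbb E\min\{1/Q_{1,s}-1,n\}\le e^{-2s\varepsilon^2}\min\{s\,d(0,y),\ \log(n+1)\}.$$

For odd $s$, we use
$$e^{-z^2}/\sqrt8\le\mathbb P(\mathcal N(0,1)\ge z)\le e^{-z^2/2}/2\qquad(z\ge0).$$
The left inequality follows from $(z+u)^2/2\le z^2+u^2$. Let $V=\mu_1-X_{1,s}$. If $V\le\varepsilon/2$, then $1/Q_{1,s}-1\le e^{-s\varepsilon^2/8}$. Otherwise $1/Q_{1,s}\le\sqrt8\,e^{sV^2}$.

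Hoeffding's inequality gives $\mathbb P(V>0,\ e^{sV^2}>u)\le u^{-2}$ for $u\ge1$. Integrating this tail gives $\mathbb E[e^{sV^2}\mathbb 1\{V>\varepsilon/2\}]\le2e^{-s\varepsilon^2/4}$. Hence $\mathbb E[1/Q_{1,s}-1]\le7e^{-s\varepsilon^2/8}$.

Summing over $s$, we obtain
$$F\le\frac{56}{\varepsilon^2}+\frac{\log(n+1)}{2\varepsilon^2},\qquad\text{and }F=O(1)\text{ as }n\to\infty\text{ for fixed }y.\tag{7}$$

### 4.4 Upper Bound on $G$ in Lemma 1

Fix arm $i>1$. We apply Lemma 1 twice, each time with $\tau=y/r_+$.

For the finite-time bound, take $j=0$, $y=\mu_1-\Delta_i/2$ and $s_0=\lceil64\Delta_i^{-2}\log n\rceil$. For $s\in S$, we have $e_s\le1/s\le\Delta_i/8$. If $X_{i,s}\le\mu_i+\Delta_i/8$, then (3) gives
$$Q_{i,s}\le\mathbb P(\xi_s\ge\Delta_i/4)\le e^{-s\Delta_i^2/32}\le n^{-2}.$$
The opposite event has probability at most $n^{-2}$ by Hoeffding's inequality. So $G\le2$. By Lemma 1 and (7),
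$$\mathbb E[T_{i,n}]\le\frac{64\log n+4\log(n+1)+448}{\Delta_i^2}+7\le\frac{C_n}{\Delta_i^2}.$$

For the asymptotic bound, fix $0<c<D_J(\mu_i,\mu_1)$. By Lemma 2 and density, there are $j\ge1$ and $\varepsilon\in(0,\mu_1)$ with $\ell_j(\mu_i+\varepsilon,\mu_1-2\varepsilon)\ge c$. Take $y=\mu_1-\varepsilon$ and $s_0=\lceil c^{-1}\log n\rceil$.

For large $n$, we have $e_s\le\varepsilon$ on $S$. Then (3) and (4) give $Q_{i,s}\le e^{-cs}$ whenever $X_{i,s}\le\mu_i+\varepsilon$. Therefore
$$G\le\sum_{s\ge s_0}\big(ne^{-cs}+e^{-2s\varepsilon^2}\big)=O(1).\tag{8}$$
Since $j$ does not depend on $n$, Lemma 1 and (7) give $\mathbb E[T_{i,n}]\le c^{-1}\log n+O(1)$. Letting $c$ increase to $D_J(\mu_i,\mu_1)$ finishes the proof of Theorem 2. ∎

## 5 Related Work

The closest work is that of Kveton et al. [2019a] and Kim and Tewari [2019]. The latter add reward-independent noise to the average reward. They prove order-optimal gap-dependent bounds and worst-case lower bounds. They also note that bounded noise fails with Gaussian rewards, and Proposition 1 is a bounded-reward version of that obstruction. Neither paper identifies the optimal coefficient of $\log n$.

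Several randomized algorithms attain the Lai–Robbins constant, including Thompson sampling [Kaufmann et al., 2012; Agrawal and Goyal, 2013], ExpTS [Jin et al., 2022] and KL Maillard sampling [Qin et al., 2023]. Non-parametric Thompson sampling [Riou and Honda, 2020] does better still on non-binary rewards. The principle that an arm should be tried with probability about $e^{-sd}$ underlies the algorithm of Honda and Takemura [2011], and Baudry et al. [2023] develop it in general. We use this principle too. These algorithms realize it by shaping their sampling laws from the observed rewards. We know of no earlier realization by reward-independent pseudo-rewards.

Our lower bound has two relatives. Garivier et al. [2019] use translation invariance in a lower bound for Gaussian bandits. Gore and Kalyanakrishnan [2026] combine a different pathwise coupling with the Lai–Robbins bound, to rule out logarithmic regret for local indices that are refreshed only after a pull. For $J=\{1\}$, the function $D_J$ is the tight form of Pinsker's inequality [Vajda, 1970; Fedotov et al., 2003].

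## 6 Conclusions

A budget of $A$ pseudo-rewards per reward replaces the divergence $d$ in the two-armed Lai–Robbins bound by $D_{[1/(1+A),1+A]}$. A fixed perturbation scale can do no better than $D_{\{1\}}$, and any unbounded budget recovers $d$.

Our lower bound is for two arms. The schedules in Theorem 3 use unbounded pseudo-rewards, and we do not determine the best constant for $[0,1]$ pseudo-rewards at a finite budget. Convergence to the limiting constants may be slow, since the remainder contains the period $2^{j+1}$. Theorem 4 is purely asymptotic.

## A Bounded Pseudo-Rewards

We prove Theorem 4. Rare ones among many small pseudo-rewards have the Poisson rate function
$$h_\gamma(z)=\sup_{\lambda\ge0}\big[\lambda z-\gamma(e^\lambda-1)\big].$$
It is continuous and nondecreasing, and vanishes exactly for $z\le\gamma$. These functions can replace the planes of Section 3 after a change of variable. Let $\theta(y)=\log\frac y{1-y}$, and define $g$ by
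$$g(0)=2,\qquad g'(y)=\exp\big[-\tfrac34\big(\theta(y)+e^{\theta(y)}\big)\big].$$
Since $0<g'(y)\le y^{-3/4}$, the function $g$ is strictly increasing and bounded on $[0,1]$.

Let $(p_j,q_j)_{j\ge0}$ be dense in $\{0<p<q<1\}$. Lemma 4 in Appendix B gives $\kappa_j>0$, $\beta_j\ge0$ and $\gamma_j\in(0,1/2]$ such that
$$h_{\gamma_j}\big(\kappa_jg(y)-x-\beta_j\big)\le d_+(x,y)\quad\text{for all }x\in[0,1],\ y\in(0,1),\tag{9}$$
with equality at $(p_j,q_j)$.

**The schedule.** Choose integers $1=n_1<n_2<\cdots$ with $n_{l+1}\ge\exp(\exp n_l)$ and $\omega(s)\ge l^2$ for $s\ge n_l$. Let $A_s=l$ for $n_l\le s<n_{l+1}$. Then $A_s\to\infty$ and $A_s^2\le\omega(s)$. For fixed $c>0$ and large $l$, $n\ge n_l$ implies $c^{-1}\log n\ge n_{l-1}$. Hence
$$A_{\lceil c^{-1}\log n\rceil}/A_n\to1.\tag{10}$$

*Design $j$* at count $s$ sets $s+m_s=\lfloor s\kappa_jA_s\rfloor$. Each pseudo-reward equals $1$ with probability $\gamma_js/(m_s-\beta_js)$, and equals $\beta_js/m_s$ otherwise. This is a law on $[0,1]$ once $m_s\ge(\beta_j+\gamma_j)s$, which holds for large $s$. The pseudo-rewards sum to $\beta_js+W$, where $W$ is a sum of independent $[0,1]$ variables and $\mathbb E[W]=\gamma_js$.

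For fixed $j$, we have $m_s/s\to\infty$, so $s^{-1}\log\mathbb E[e^{\lambda W}]\to\gamma_j(e^\lambda-1)$ for all real $\lambda$. The limit is finite and differentiable. So the Gärtner–Ellis theorem [Dembo and Zeitouni, 1998, Theorem 2.3.6] gives $-s^{-1}\log\mathbb P(W\ge sz)\to h_{\gamma_j}(z)$ for every $z$. These functions of $z$ are monotone and vanish for $z\le0$, and their limit is continuous. Therefore
$$\eta_{j,s}=\sup_{z\le\kappa_jg(1)}\big|s^{-1}\log\mathbb P(W\ge sz)+h_{\gamma_j}(z)\big|\to0\quad\text{as }s\to\infty.$$

Choose $t_0\le t_1\le\cdots$ so that, for all $s\ge t_j$, design $j$ is well defined, $\kappa_j\le A_s$, and $\eta_{j,s}\le1/(j+1)$. At count $s$, the schedule uses

- design $j(s)$, if $s\ge t_{j(s)}$;
- design $0$, if $t_0\le s<t_{j(s)}$;
- a single pseudo-reward equal to $1$, if $s<t_0$.

Then $m_s\le sA_s^2\le s\,\omega(s)$. For $s\ge t_0$, let $\eta_s\le1$ be the error $\eta_{j,s}$ of the design in use. This error is uniformly small for large $j$ and tends to zero for each fixed $j$, so $\eta_s\to0$.

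Fix arm $i>1$ and $0<c<d(\mu_i,\mu_1)$. By density and lower semicontinuity, some $j$ has $\mu_i<p_j<q_j<\mu_1$ and $d(p_j,q_j)>c$. Fix $y\in(q_j,\mu_1)$ and let $\varepsilon=\mu_1-y$. We apply Lemma 1 with this $j$, $\tau=g(y)/A_n$ and $s_0=\lceil c^{-1}\log n\rceil$, for large $n$.

**Upper bound on $F$.** For $s<t_0$, the estimate is at least $1/(s+1)\ge\tau$, so $Q_{1,s}=1$. For $t_0\le s\le n$, let $(\kappa,\beta,\gamma)$ be the parameters in use. Since $s+m_s\le s\kappa A_n$,
$$Q_{1,s}\ge\mathbb P\big(W/s\ge\kappa g(y)-X_{1,s}-\beta\ \big|\ X_{1,s}\big).\tag{11}$$

Taking $x=y$ in (9) shows that $\kappa g(y)-y-\beta\le\gamma$. So if $X_{1,s}\ge y+\varepsilon/2$, the multiplicative Chernoff bound gives $1-Q_{1,s}\le e^{-s\varepsilon^2/(8\gamma)}\le e^{-s\varepsilon^2/4}$.

The opposite event has probability at most $e^{-s\varepsilon^2/2}$. On it, (9) and (11) give $1/Q_{1,s}\le\exp[s\eta_s+s\,d_+(X_{1,s},y)]$. By Lemma 3,
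$$\mathbb E[1/Q_{1,s}-1]\le\frac1{e^{s\varepsilon^2/4}-1}+e^{s\eta_s}\Big(e^{-s\varepsilon^2/2}+s\,d(0,y)\,e^{-2s\varepsilon^2}\Big).$$
This is summable because $\eta_s\to0$. So $F=O(1)$.

**Upper bound on $G$.** For large $n$, every $s\in S$ uses design $j$. The estimate of arm $i$ reaches $\tau$ exactly when
$$X_{i,s}+\beta_j+W/s\ge g(y)\,\frac{s+m_s}{sA_n}.$$
By (10), the right side tends to $\kappa_jg(y)$ uniformly over $S$. So it eventually exceeds $\kappa_jg(q_j)$. If $X_{i,s}\le p_j$, the equality case of (9) gives, for large $n$,
$$Q_{i,s}\le\exp[-s\,d(p_j,q_j)+s\eta_s]\le e^{-cs}.$$
Thus (8) holds with $p_j-\mu_i$ in place of $\varepsilon$, and $G=O(1)$.

Lemma 1 now gives $\mathbb E[T_{i,n}]\le c^{-1}\log n+O(1)$. Letting $c$ increase to $d(\mu_i,\mu_1)$ proves Theorem 4. ∎

## B Technical Lemmas

**Lemma 2.** *For $0<x<y<1$, we have $D_J(x,y)=\max_{k>0,\,r\in J}\ell_{k,r}(x,y)\ge2(y-x)^2$. Moreover, $D_J(x,y)=d(x,y)$ if and only if $r^*(x,y)\in J$.*

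*Proof.* Let $(x',y')$ be feasible for $D_J(x,y)$. For $r\in J$, we have $\ell_{k,r}(x,y)\le\ell_{k,r}(x',y')\le d_+(x',y')$. So $\ell_{k,r}\le D_J$. Since $1\in J$, we also have $y'-x'\ge y-x$, and Pinsker's inequality gives $D_J(x,y)\ge2(y-x)^2$.

The function $D_J$ is convex, as a partial infimum of a convex function, and $0\le D_J\le d_+$. So it has a subgradient $(-\lambda,k)$ at $(x,y)$. It is nondecreasing in the directions $(0,1)$, $(1,r_+)$ and $(-1,-r_-)$, because these moves shrink the feasible set. Hence $k\ge0$ and $kr_-\le\lambda\le kr_+$.

If $k=0$, then $(x,y)$ minimizes $D_J$, which contradicts $D_J(x,x)=0$. So $k>0$ and $r=\lambda/k\in J$. The supporting plane lies below $d_+$, and therefore below $\ell_{k,r}$. This gives $\ell_{k,r}(x,y)\ge D_J(x,y)$.

Finally, a plane below $d_+$ touches it at $(x,y)$ if and only if it is the tangent plane there. That plane has $r=-\partial_xd/\partial_yd=r^*(x,y)$. ∎

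**Lemma 3.** *Let $0<y<\mu_1$, $\varepsilon=\mu_1-y$ and $H=\exp[s\,d_+(X_{1,s},y)]-1$. Then*
$$\mathbb E[H]\le s\,d(0,y)\,e^{-2s\varepsilon^2},\qquad\mathbb E\min\{H,n\}\le\log(n+1)\,e^{-2s\varepsilon^2}.$$

*Proof.* If $\mu_1=1$, then $H=0$. Otherwise, for $x<y$,
$$d(x,\mu_1)-d(x,y)-d(y,\mu_1)=(y-x)\big(\theta(\mu_1)-\theta(y)\big)\ge0.$$
So $H>u\ge0$ implies $s\,d_+(X_{1,s},\mu_1)>\log(1+u)+2s\varepsilon^2$. This has probability at most $e^{-2s\varepsilon^2}/(1+u)$. Now integrate over $u\le e^{s\,d(0,y)}-1$, which covers the range of $H$, and over $u\le n$. ∎

**Lemma 4.** *For $0<p<q<1$, there are $\kappa>0$, $\beta\ge0$ and $\gamma\in(0,1/2]$ such that $h_\gamma(\kappa g(y)-x-\beta)\le d_+(x,y)$ for all $x\in[0,1]$ and $y\in(0,1)$, with equality at $(p,q)$.*

*Proof.* Let $\sigma(u)=1/(1+e^{-u})$ and $\theta=\theta(y)$. All integrals below are over $t\in[0,1]$. For $\lambda>0$, define
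$$\varphi(y,\lambda)=-\frac{\log(1-y+ye^{-\lambda})}\lambda=\int\sigma(\theta-\lambda t),\qquad\psi(\lambda)=\frac{e^\lambda-1}\lambda=\int e^{\lambda t}.$$
Define $\Phi$ on the rectangle $(g(0),g(1))\times(1,\infty)$ by $\Phi(g(y),\psi(\lambda))=\varphi(y,\lambda)$. We first show that $\Phi$ is convex. Subscripts denote partial derivatives.

Let $w(t)=\sigma'(\theta-\lambda t)$, so that $\varphi_\theta=\int w$. Put
$$P=-\Phi_\psi=\frac{\int tw}{\int te^{\lambda t}},\qquad\chi=-\partial_\lambda\log P.$$
Let $\mathbb E_0$ and $\mathbb E_1$ be averages over $t$ with densities proportional to $te^{\lambda t}$ and $tw(t)$. Differentiation gives
$$\chi=\mathbb E_0[t]-\mathbb E_1\big[t\,(2\sigma(\theta-\lambda t)-1)\big].$$
Since $e^{\lambda t}$ increases, $\mathbb E_0[t]\ge2/3$. Since $|\sigma''|\le\sigma'$, the ratio $w(t)e^{-\lambda t}$ decreases, and so $\mathbb E_1[t]\le\mathbb E_0[t]$. Also $\sigma(\theta-\lambda t)\le y$. There are two cases.

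- If $y\le1/2$, then $\chi\ge2/3$. Here $w$ decreases, so $\int tw\le\varphi_\theta/2$.
- If $y>1/2$, then $\chi\ge2(1-y)\mathbb E_0[t]\ge\frac43(1-y)$. Here we use $\int tw\le\varphi_\theta$.

In both cases,
$$\chi>0,\qquad\frac{\int tw}\chi\le\frac{3\varphi_\theta}{4(1-y)}.\tag{12}$$

Now $\Phi_{\psi\psi}=P\chi/\psi'>0$ and $\Phi_{g\psi}=-P_\theta\,\theta'/g'$, where $|P_\theta|\le P$ because $|\sigma''|\le\sigma'$. We also have $\varphi_{yy}\ge0$ and $-g''/g'=3\theta'/(4(1-y))$. With (12) and $P\psi'=\int tw$, these give
$$\Phi_{gg}=\frac{\varphi_{yy}-\varphi_y\,g''/g'}{(g')^2}\ge\Big(\frac{\theta'}{g'}\Big)^2\frac{3\varphi_\theta}{4(1-y)}\ge\Big(\frac{\theta'}{g'}\Big)^2\frac{P\psi'}\chi\ge\frac{\Phi_{g\psi}^2}{\Phi_{\psi\psi}}.$$
So the Hessian is positive semidefinite and $\Phi$ is convex.

Let $\lambda_0=\theta(q)-\theta(p)>0$. The tangent plane of $\Phi$ at $(g(q),\psi(\lambda_0))$ gives
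$$\kappa g(y)-\gamma\psi(\lambda)-\beta\le\varphi(y,\lambda)\quad\text{for all }y\in(0,1),\ \lambda>0,\tag{13}$$
with equality at $(q,\lambda_0)$. Its coefficients, evaluated at that point, satisfy
$$\kappa=\frac{\varphi_\theta}{q(1-q)g'(q)}\ge\varphi_\theta>0,\qquad0<\gamma=P\le2\varphi_\theta\le\tfrac12.$$
Letting $y\to0$ and $\lambda\to0$ in (13) gives $\beta\ge2\kappa-\gamma\ge0$.

Finally, subtract $x$ from both sides of (13), multiply by $\lambda$, and take the supremum over $\lambda$. By (1), this is the claimed inequality. At $(p,q)$, the supremum in (1) is attained at $\lambda_0$, where (13) is tight. So equality holds there. ∎
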